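# Complementarity Problems with Unbounded Values over Infinite-Dimensional Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao proved that the generalized complementarity problem over a closed convex cone $K$ in a real Hilbert space $H$ is solvable if the mapping is upper semicontinuous, has nonempty compact convex values, and satisfies Karamardian's condition with a compact test set. For infinite-dimensional $K$, we show that "compact convex values" can be weakened to "closed convex values" if and only if $K=H$. The existence half rests on a Schauder-type theorem for discontinuous mappings, stated in terms of countable convex combinations.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $K\subset H$ is a closed convex cone. The interior $\operatorname{int}K$ and the boundary $\partial K$ are taken in $H$, and the dimension of a convex set is that of its affine hull. For a cone $R$ we write $R^*=\{y\in H\mid \langle v,y\rangle\ge0 \text{ for all } v\in R\}$.

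All point-to-set mappings have nonempty values. Such a mapping $F$ is *upper semicontinuous* if $\{x\mid F(x)\subset O\}$ is relatively open in its domain for every open $O\subset H$. This is Berge's definition [2] with the compactness of the values left out. Put

$$\sigma(x,a)=\inf_{y\in F(x)}\langle a,y\rangle .$$

As in [1], $F$ is *upper hemicontinuous* if $\sigma(\cdot,a)$ is lower semicontinuous for every $a\in H$. Taking open half-spaces for $O$ shows that upper semicontinuity implies upper hemicontinuity.

The *generalized complementarity problem* asks for $x\in K$ and $y\in F(x)$ with $y\in K^*$ and $\langle x,y\rangle=0$, or equivalently with

$$\langle u-x,y\rangle\ge0\qquad\text{for all }u\in K. \tag{1}$$

We say that $F$ satisfies *Karamardian's condition* [8] with *test set* $D$ if $D\subset K$ is nonempty and compact and each $x\in K\setminus D$ admits a point $z\in D$ with

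$$\langle x-z,y\rangle>0\qquad\text{for all }y\in F(x). \tag{2}$$

Yao [13, Theorem 2.2] showed that this condition makes (1) solvable when $F$ is upper semicontinuous with compact convex values. Saigal [11] had treated compact contractible values in finite dimensions, and later work relaxes continuity or convexity (see, e.g., [9, 14]). The infinite-dimensional results of this kind known to us keep the values at least weakly compact. Unbounded values have been handled under other hypotheses, namely monotonicity [10], or a tangency condition on a compact convex set, as in the equilibrium theorem of Browder, Fan and Cornet ([3, 5] and [1, Theorem 3.2.1]).

We determine the infinite-dimensional cones on which closed convex values suffice in Yao's theorem. If $D\subset\operatorname{int}K$, a solution exists however large the values are, even when $F$ is only upper hemicontinuous. On the other hand, for a dense set of points $x_0\in\partial K$ there is an unsolvable problem with $D=\{x_0\}$ in which $F$ is upper semicontinuous and is single-valued away from $x_0$. So the extension is true on $H$ and false on every other infinite-dimensional closed convex cone, including half-spaces and closed hyperplanes.

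## 2. The Main Result

We begin with a fixed point lemma in which no regularity is required of $g$ or of $\delta$.

**Lemma 2.1.** *Let $B$ be a nonempty closed bounded convex subset of a real Banach space $X$. Let $g:B\to\operatorname{int}B$ be any mapping whose range is relatively compact in $X$, and let $\delta:B\to(0,\infty)$ be any function. Then there exist $x\in B$, points $p_n\in B$ and numbers $\lambda_n>0$ with $\sum_{n=1}^\infty\lambda_n=1$ such that*

$$\|x-p_n\|<\delta(p_n)\ \text{ for all }n,\qquad \sum_{n=1}^\infty\lambda_n\bigl(p_n-g(p_n)\bigr)=0. \tag{3}$$

**Proof.** After decreasing $\delta$, we may assume that $B$ contains the open ball with center $g(p)$ and radius $\delta(p)$ for each $p\in B$. Fix $b\in B$ and put $r_k=16^{-k}$. We shall construct a compact convex set $L\subset B$ and a continuous self-map of $L$ whose fixed points satisfy (3).

We first choose finite-dimensional subspaces $E_k$ and finite sets $N_k\subset B$ for $k=1,2,\dots$ by induction. Given $N_1,\dots,N_{k-1}$, let $E_k$ be spanned by $b$, a finite $(r_k/4)$-net of $g(B)$, and the vectors $p-g(p)$ with $p\in N_1\cup\dots\cup N_{k-1}$. The seminorm $q_k(x)=\operatorname{dist}(x,E_k)$ satisfies

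$$q_k(x)\le\|x\|\ \ (x\in X),\qquad q_k(g(p))\le r_k/4\ \ (p\in B).$$

Let $S_k=\{x\in B\mid q_k(x)\le r_k\}$. Every point of $S_k$ is within $r_k$ of a point of a fixed bounded subset of $E_k$, and that subset is a finite union of sets of diameter less than $r_k$. Hence $S_k$ is a finite union of sets of diameter less than $3r_k$. From each of these sets select one point $p$ with $\delta(p)\ge3r_k$, if it has one, and let $N_k$ consist of the selected points. Then every $x\in S_k$ with $\delta(x)\ge 3r_k$ belongs to one of the balls

$$U_{k,p}=\{x\mid \|x-p\|<3r_k\},\qquad p\in N_k.$$

The set $L=\bigcap_kS_k$ contains $b$ and is closed, convex and totally bounded, hence compact. Each $x\in L$ satisfies $\delta(x)\ge3r_k$ for all large $k$. Thus, for every $l$, the balls $U_{k,p}$ with $k>l$ cover $L$. By compactness we can divide the positive integers into consecutive finite intervals $I_1,I_2,\dots$ so that, for each $i$, the balls $U_{k,p}$ with $k\in I_i$ and $p\in N_k$ cover $L$. Let $\{\varphi_{k,p}\mid k\in I_i,\ p\in N_k\}$ be a continuous partition of unity on $L$ subordinate to the $i$th cover. For $x\in L$ define

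$$T_i(x)=\sum_{k\in I_i}\sum_{p\in N_k}\varphi_{k,p}(x)\,\bigl(x-p+g(p)\bigr),\qquad T(x)=\sum_{i=1}^\infty t_iT_i(x),$$

where $t_i=\frac15\left(\frac45\right)^{i-1}$. These weights sum to $1$, and

$$\sum_{i>m}t_i=4t_m,\qquad \sum_{i<m}t_i=1-5t_m. \tag{4}$$

We claim that $T(L)\subset L$. Let $x\in L$ and $\varphi_{k,p}(x)>0$, and put $v=x-p+g(p)$. Since $\|x-p\|<3r_k\le\delta(p)$, we have $v\in B$. It follows that every $T_i$ maps into $B$. So the series for $T$ converges uniformly, and $T$ is a continuous mapping into $B$.

Now fix $j\ge1$. There are three estimates for $q_j(v)$.

- If $k<j$, then $p-g(p)\in E_j$, so $q_j(v)=q_j(x)\le r_j$.
- If $k=j$, then $q_j(v)\le q_j(x)+q_j(p)+q_j(g(p))\le3r_j$.
- If $k>j$, then $q_j(v)\le\|x-p\|+q_j(g(p))\le 3r_k+r_j/4\le r_j/2$.

Let $I_m$ be the interval containing $j$. Then $q_j(T_i(x))$ is at most $r_j$ for $i<m$, at most $3r_j$ for $i=m$, and at most $r_j/2$ for $i>m$. By (4),

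$$q_j(T(x))\le r_j\bigl((1-5t_m)+3t_m+2t_m\bigr)=r_j,$$

which proves the claim.

By Schauder's theorem, $T(x)=x$ for some $x\in L$. This equation reads

$$\sum_{i=1}^\infty\sum_{k\in I_i}\sum_{p\in N_k}t_i\,\varphi_{k,p}(x)\,\bigl(p-g(p)\bigr)=0 .$$

The coefficients sum to $1$, and $\|x-p\|<\delta(p)$ whenever the coefficient is positive. Enumerating the terms with positive coefficients gives (3). ∎

The lemma yields an existence theorem under a condition weaker than (2). The inequality need not be strict, and $z$ may depend on $y$.

**Theorem 2.2.** *Let $C\subset H$ be nonempty, compact and convex, and let $\Omega\supset C$ be open in $H$. Let $F$ be an upper hemicontinuous point-to-set mapping from $\Omega$ into $H$ with closed convex values. Suppose that*

$$\max_{z\in C}\,\langle x-z,y\rangle\ge0\qquad\text{for all }x\in\Omega\setminus C\text{ and }y\in F(x). \tag{5}$$

*Then $0\in F(\bar x)$ for some $\bar x\in C$.*

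**Proof.** We first show that each $p\in\Omega$ admits $z(p)\in C$ with

$$\sigma\bigl(p,\,p-z(p)\bigr)\ge0. \tag{6}$$

For $p\in C$ take $z(p)=p$. Let $p\notin C$ and $y_1,\dots,y_m\in F(p)$. Suppose the compact convex set $\{(\langle p-z,y_i\rangle)_{i\le m}\mid z\in C\}$ missed $\mathbb R^m_+$. Strict separation would then give a convex combination $y$ of the $y_i$ with $\langle p-z,y\rangle<0$ for all $z\in C$, contrary to (5). Thus the compact sets $\{z\in C\mid\langle p-z,y\rangle\ge0\}$, $y\in F(p)$, have the finite intersection property. Any common point satisfies (6).

Assume now that $0\notin F(x)$ for all $x\in C$. Since $F(x)$ is closed and convex, each $x\in C$ admits $w\in H$ with $\sigma(x,w)>0$. Hence there are $w_1,\dots,w_l$ such that the open sets $\{x\in\Omega\mid\sigma(x,w_i)>0\}$ cover $C$. For some $r>0$ they also cover

$$B=\{x\in H\mid \operatorname{dist}(x,C)\le r\}.$$

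Multiplying the $w_i$ by a positive constant, we may assume that $\|w_i\|<r$ for all $i$.

For $p\in B$ choose $w(p)\in\{w_1,\dots,w_l\}$ with $\sigma(p,w(p))>0$, and put $g(p)=z(p)-w(p)$. Then $g(B)\subset\operatorname{int}B$, and $g(B)$ lies in finitely many translates of $C$. By (6),

$$\sigma\bigl(p,\,p-g(p)\bigr)\ge\sigma\bigl(p,\,p-z(p)\bigr)+\sigma\bigl(p,w(p)\bigr)>0 .$$

Upper hemicontinuity, applied to the fixed vector $p-g(p)$, gives $\delta(p)>0$ such that

$$\sigma\bigl(x,\,p-g(p)\bigr)>0\qquad\text{whenever }x\in B\text{ and }\|x-p\|<\delta(p). \tag{7}$$

Take $x$, $p_n$ and $\lambda_n$ from Lemma 2.1, and let $y\in F(x)$. By (3) and (7),

$$0=\sum_{n=1}^\infty\lambda_n\langle p_n-g(p_n),y\rangle>0,$$

which is impossible. ∎

We turn to the counterexamples. For $x\in K$ let

$$R(x)=\{t(u-x)\mid t\ge0,\ u\in K\}$$

be the convex cone of feasible directions at $x$. Inequality (1) says that $y\in R(x)^*$. If $R(x)=H$, then the closed convex set $K-x$ is absorbing, so it is a neighborhood of $0$ by Baire's theorem. Therefore

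$$R(x)\ne H\qquad\text{for all }x\in\partial K. \tag{8}$$

The next lemma uses Browder's selection argument [3].

**Lemma 2.3.** *Let $x_0\in K$, and let $A\subset H$ be a nonempty convex set such that*

(i) *$A\cap R(x_0)^*=\emptyset$;*

(ii) *each nonzero $w\in R(x_0)$ satisfies $\langle w,y\rangle>0$ for some $y\in A$.*

*Then there is an upper semicontinuous mapping $F$ on $K$, single-valued and continuous on $K\setminus\{x_0\}$ and with $F(x_0)=A$, which satisfies Karamardian's condition with $D=\{x_0\}$ and for which (1) has no solution.*

**Proof.** By (ii), the relatively open sets $\{x\in K\mid\langle x-x_0,y\rangle>0\}$, $y\in A$, cover the metric space $K\setminus\{x_0\}$. Let $\{\psi_y\}_{y\in A}$ be a locally finite partition of unity subordinate to this cover, and put $f(x)=\sum_y\psi_y(x)\,y$. Then $f$ is continuous, takes its values in $A$, and satisfies

$$\langle x-x_0,f(x)\rangle>0\qquad\text{for all }x\in K\setminus\{x_0\}. \tag{9}$$

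Set $F(x_0)=A$ and $F(x)=\{f(x)\}$ for $x\neq x_0$. Upper semicontinuity holds at $x_0$ because every value lies in $F(x_0)$, and elsewhere because $f$ is continuous. Inequality (9) is (2) with $D=\{x_0\}$. It also shows that (1) fails with $u=x_0$ at every $x\ne x_0$. At $x_0$, (1) fails by (i). ∎

The second set constructed below is a variant of the classical examples of disjoint closed convex sets that cannot be separated (see Tukey [12]).

**Lemma 2.4.** *Let $x_0\in\partial K$. If $R(x_0)$ is not closed, or if it contains an infinite orthonormal sequence, then some nonempty closed convex set $A$ satisfies* (i) *and* (ii).

**Proof.** Write $R=R(x_0)$. Suppose first that there is a vector $v\in\overline R\setminus R$, and let

$$A=\{y\mid\langle v,y\rangle\le-1\}.$$

Every $y\in R^*$ has $\langle v,y\rangle\ge0$, which gives (i). If $\langle w,y\rangle\le0$ for all $y\in A$, then $w$ is a nonnegative multiple of $v$. The only such multiple in $R$ is $0$, which gives (ii).

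Suppose next that $R$ is closed and contains an orthonormal sequence $\{m_n\}$. By (8) there is a unit vector $e\in R^*$. Since $\langle m_n,e\rangle\to0$, we may pass to a subsequence and assume that $\sum_n|\langle m_n,e\rangle|\le\frac12$. Define

$$h(y)=\sum_{n=1}^\infty\Bigl|\langle m_n,y\rangle+\frac1n\Bigr|,\qquad A=\{y\mid h(y)\le\langle e,y\rangle\}. \tag{10}$$

The function $h:H\to[0,\infty]$ is convex and lower semicontinuous, so $A$ is closed and convex. If $y\in R^*$, then $h(y)\ge\sum_n1/n=\infty$. This gives (i).

The function $h$ is finite at every vector $-\sum_nm_n/n+y'+y''$, where $y'$ is a finite linear combination of the $m_n$ and $y''$ is orthogonal to all the $m_n$. These vectors are dense in $H$. Whenever $h(y)<\infty$, we have for all large $t>0$

$$h(y+te)\le h(y)+t/2\le\langle e,y+te\rangle,$$

so that $y+te\in A$. In particular, $A$ is nonempty. Let $w\in R$ satisfy $\langle w,\cdot\rangle\le0$ on $A$. For $y$ and $t$ as above,

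$$\langle w,y\rangle\le-t\langle w,e\rangle\le0.$$

Thus $\langle w,\cdot\rangle\le0$ on a dense subset of $H$, and so $w=0$. This gives (ii). ∎

**Lemma 2.5.** *If $K$ is infinite-dimensional, then the points satisfying the hypothesis of Lemma 2.4 are dense in $\partial K$.*

**Proof.** Let $x_1\in\partial K$ and $\varepsilon>0$. By Zorn's lemma, $x_1$ lies in a maximal convex subset $\Phi$ of $\partial K$. Since $\partial K$ is closed, so is $\Phi$.

Suppose that $\Phi$ is infinite-dimensional. Choose $u_n\in\Phi$ so that the vectors $u_n-x_1$ are linearly independent and have norm less than $\varepsilon$. Then $x_0=\sum_{n\ge1}2^{-n}u_n$ belongs to $\Phi$, and $\|x_0-x_1\|<\varepsilon$. For each $n$ we can write $x_0=2^{-n}u_n+(1-2^{-n})u_n'$ with $u_n'\in\Phi$, so $\pm(u_n-x_0)\in R(x_0)$. Hence $R(x_0)$ contains an infinite-dimensional subspace, and therefore an infinite orthonormal sequence.

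Suppose that $\Phi$ is finite-dimensional. Then $\operatorname{int}K\ne\emptyset$, since otherwise $\Phi=\partial K=K$. Choose $x_0$ in the relative interior of $\Phi$ with $\|x_0-x_1\|<\varepsilon$. We show that $R=R(x_0)$ is not closed.

Assume that it is. By (8), both $\operatorname{int}R$ and $H\setminus R$ are nonempty open sets. The complement of the finite-dimensional space $S=\operatorname{span}(\Phi-x_0)$ is dense and connected, so it contains a point $v\in\partial R$. As $v\in R$, we may rescale $v$ so that $x_0+v\in K$. A supporting hyperplane of the cone $R$ at $v$ gives a nonzero $e\in R^*$ with $\langle v,e\rangle=0$. The set

$$\Phi'=\{x\in K\mid\langle x-x_0,e\rangle=0\}$$

is then a convex subset of $\partial K$. It contains $\Phi$, because $\langle\,\cdot-x_0,e\rangle$ is nonnegative on $\Phi$ and vanishes at a relative interior point. It also contains $x_0+v$, which is not in $\Phi$ since $v\notin S$. This contradicts the maximality of $\Phi$. ∎

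We can now state the main result.

**Theorem 2.6.** *Let $K$ be an infinite-dimensional closed convex cone in a real Hilbert space $H$.*

(a) *Let $F$ be upper hemicontinuous on $K$ with closed convex values, and let it satisfy Karamardian's condition with a test set $D\subset\operatorname{int}K$. Then (1) has a solution $(\bar x,0)$ with $\bar x\in D$.*

(b) *For each $x_0$ in a dense subset of $\partial K$, there is an upper semicontinuous $F$ on $K$ with closed convex values, single-valued and continuous on $K\setminus\{x_0\}$, which satisfies Karamardian's condition with $D=\{x_0\}$ and for which (1) has no solution. If $K$ contains an infinite orthonormal sequence, this holds for every $x_0\in\partial K$.*

(c) *Problem (1) is solvable for all upper semicontinuous mappings with closed convex values that satisfy Karamardian's condition if and only if $K=H$.*

**Proof.** (a) The closed convex hull $C$ of $D$ is compact. Since $D$ is a compact subset of $\operatorname{int}K$, there is $\varepsilon>0$ such that $D+v\subset K$ whenever $\|v\|<\varepsilon$. The same inclusions hold for $C$, so $C\subset\operatorname{int}K$. Condition (2) implies (5) with $\Omega=\operatorname{int}K$. Theorem 2.2 gives $\bar x\in C$ with $0\in F(\bar x)$, and (2) forces $\bar x\in D$.

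(b) The first assertion follows from Lemmas 2.3–2.5. The second follows from Lemmas 2.3 and 2.4, since $K\subset R(x_0)$ for a cone $K$.

(c) If $K=H$, apply (a). If $K\ne H$, then $\partial K\ne\emptyset$ and (b) applies. ∎

For example, on the nonnegative cones of $\ell^2$ and $L^2[0,1]$, and on any closed hyperplane through $0$ in an infinite-dimensional $H$, every one-point test set admits a counterexample.

**Remark 2.7.** Neither remaining assumption on the values can be omitted from Theorem 2.6(a). Let $K=H$ be infinite-dimensional, and let $h$ be as in (10) for any orthonormal sequence. The convex set $A=\{y\mid\|y\|<1,\ h(y)<\infty\}$ is dense in the unit ball and misses $0$. Lemma 2.3 with $x_0=0$ then gives an unsolvable problem with bounded convex values, so closedness is needed.

Nor can convexity be weakened to the contractibility used by Saigal [11]. Let $F(x)=\{x/\|x\|\}$ for $x\neq0$, and let $F(0)$ be the unit sphere, which is closed and contractible [7]. This mapping is upper semicontinuous, satisfies (2) with $D=\{0\}$, and has no zero.

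**Remark 2.8.** For upper hemicontinuous mappings, the equivalence in Theorem 2.6(c) holds for every closed convex cone $K\ne\{0\}$ as soon as $\dim H\ge2$. The proof of (a) did not use the dimension, so only a counterexample for $K\ne H$ is needed.

The unit sphere is connected, and $K$ and $-K^*$ meet it in disjoint nonempty closed sets. Hence there is $u\notin K\cup(-K^*)$. Let $x_0$ be the projection of $u$ onto $K$ and put $e=x_0-u$. Then $x_0\ne0$, $0\ne e\in K^*$ and $\langle x_0,e\rangle=0$. Define

$$F(x_0)=\{-sx_0+te\mid s>0,\ st\ge1\},\qquad F(x)=\Bigl\{x-x_0+\frac{e}{\|x-x_0\|}\Bigr\}\quad(x\ne x_0).$$

The values are closed and convex. For $x\neq x_0$, the point of $F(x)$ is within $(1+\|x_0\|)\|x-x_0\|$ of $F(x_0)$, so $F$ is upper hemicontinuous. Condition (2) holds with $D=\{x_0\}$, and $F(x_0)\cap K^*=\emptyset$. Thus (1) has no solution.

**Remark 2.9.** Finite sums do not suffice in Lemma 2.1 in any infinite-dimensional Banach space. Let $B$ be the unit ball, and let $u_n\to0$ be linearly independent points of $\operatorname{int}B$. Choose a discontinuous linear functional $\phi$ with $\phi(u_n)=-n$, and put $g(p)=u_n$ for the least $n$ with $\phi(p)+n>0$. Then $\phi(p-g(p))>0$ for all $p\in B$, so no finite convex combination of the vectors $p-g(p)$ vanishes.

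The fixed point theorems for discontinuous mappings closest to Lemma 2.1 are those obtained by convexification [4, 6]. They give a point $x$ lying, for every $\varepsilon>0$, in the closed convex hull of $\{g(p)\mid\|p-x\|<\varepsilon\}$. In Lemma 2.1 the radius is prescribed at $p$, as in Cousin's covering lemma, and the displacements cancel exactly. The proof of Theorem 2.2 uses both features, because inequality (7) need not survive a small change in the vector $p-g(p)$ when the values are unbounded.

Separating $F(x)$ from $0$ and passing to a finite subcover is borrowed from the proof of the equilibrium theorem [1, Theorem 3.2.1]. In finite dimensions that device and Brouwer's theorem are enough for Theorem 2.2, so its new content is the infinite-dimensional case. The proof given here also applies without change in a real Banach space $X$, to mappings whose values are weak\* closed convex subsets of $X^*$.
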